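\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb R}\newcommand{\PP}{\mathbb P}\newcommand{\EE}{\mathbb E}
\newcommand{\Lag}{\mathsf L}\newcommand{\cI}{\mathcal I}\newcommand{\cT}{\mathcal T}
\newcommand{\wh}{\widehat}\newcommand{\wt}{\widetilde}\newcommand{\ve}{\mathbf e}
\newtheorem{theorem}{Theorem}\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}\newtheorem{proposition}{Proposition}
\theoremstyle{definition}\newtheorem{example}{Example}\newtheorem{remark}{Remark}

\begin{document}

\title[The Detection Boundary under Common Shocks]{The Detection Boundary for Change-Points in the Covariance Matrix of a High-Dimensional Time Series Driven by Common Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how small a change in the covariance matrix of a $d$-dimensional linear time series can be and still be detected, when all coordinates are driven by a fixed number $q<d$ of common shocks, without idiosyncratic noise. The unknown coefficients decay like $j^{-\alpha}$, $\alpha>1/2$, and the lag-zero coefficient matrix is nondegenerate. The shocks are independent. They are sub-Gaussian with bounded densities if $\alpha>1$, and Gaussian if $\alpha\le1$. The change may occur anywhere in the second half of a sample of size $n$. It is measured by bilinear forms in $\ell_1$-bounded vectors orthogonal to the lag-zero coefficients, so that it may affect a single coordinate. For changes of size at most one, and up to powers of $\log n$, the minimax detection boundary is $n^{1/2-\alpha}\min(\log d,n)^{1/2}$, whatever the relation between $d$ and $n$. Above it, a sequential procedure signals at the first observation after the change with probability tending to one. If $\alpha>1$, the dimension needs no constraint, and for polynomial $d$ changes far below $n^{-1/2}$ are detectable. If $\alpha<1$, the critical dimension for changes of fixed size is $\log d\approx n^{2\alpha-1}$. For polynomial $d$, the minimax localization error jumps at the boundary from zero to a power of $n$.
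\end{abstract}

\keywords{Change-point, Common shocks, High-dimensional statistics, Linear process, Long memory, Minimax testing, Projection}
\subjclass{62M10, 62C20, 62H15, 62L10}
\maketitle

\section{Introduction}

Large panels of time series are often modelled as filtered versions of a few common shocks. For such series, Steland (2020), building on Steland and von Sachs (2017), developed CUSUM procedures for a change in the covariance matrix. They use a bilinear form $v^\top\wh\Sigma w$ with $\ell_1$-bounded projection vectors and impose no condition on the dimension $d$. The vectors must be chosen in advance, however, and changes of order $o(n^{-1/2})$ leave the limit law of the CUSUM unaffected. It remained open which changes can be found when their direction is unknown, and whether the dimension is then still free.

This paper answers both questions, under the assumptions of Section~2. If the coefficients decay like $j^{-\alpha}$, the detection boundary for a change in the second half of the sample is, up to powers of $\log n$,
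\begin{equation}\label{rho}
\rho_n=n^{1/2-\alpha}\lambda_n^{1/2},\qquad \lambda_n=\min\{\log(nd),n\}.
\end{equation}
Above this boundary one post-change observation suffices, so that the change-point is estimated without error. Below it, no test is uniformly better than guessing.

The mechanism is visible for $Y_t=(\epsilon_t,\epsilon_{t-1})^\top$. Suppose that $Y_t$ is multiplied by $1+r$ after time $\tau$. The covariance matrix is regular in both regimes, and a CUSUM needs about $r^{-2}$ observations to notice the change. But $Y_t^{(2)}-Y_{t-1}^{(1)}$ vanishes at all times except $t=\tau+1$, where it equals $r\epsilon_\tau$. Every series with more coordinates than shocks obeys such relations. In general they are unknown and of infinite order. Lags beyond the sample size cannot be learned and act as noise of size $n^{1/2-\alpha}$. The task is to learn the relations to this accuracy, for all coordinates at once and without assuming invertibility. This requires filters with almost $n$ coefficients. Under long memory it also requires removing the dependence between a fitted filter and the data to which it is applied.

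The CUSUM approach to covariance changes in vector time series was developed by Aue et al.\ (2009). The projection method has been extended to more general models by Bours and Steland (2021) and Mies and Steland (2022). Minimax theory is available for independent observations. There the localization error for a change of size $r$ is at least of order $r^{-2}$, see Wang et al.\ (2021), and detecting a bounded relative change requires a diverging number of observations on both sides of it, see Moen (2024). In factor models, a large cross-section can make the date exactly estimable, see Bai et al.\ (2020). Duan et al.\ (2023) prove this when the pre- or post-change loadings are singular, and obtain an $O_\PP(1)$ error for rotational changes, of which the above rescaling is one. Cho et al.\ (2024) study switching filters of common shocks and derive localization rates for a moving window method. These factor models include idiosyncratic noise and concern pervasive changes. Here a change may concern one coordinate among arbitrarily many, and $d=2$ is allowed as well.

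That exact linear relations reveal a change at once is an old idea. It underlies the parity checks of Chow and Willsky (1984) for known systems, and Aston and Kirch (2018) observe it for mean changes under a common factor. Relations of finite order are estimated in blind identification, see Xu et al.\ (1995), and for rational spectra of low rank, see Cao et al.\ (2023). The contribution of this paper is the matching upper and lower bounds for unknown filters of infinite order in every dimension.

Some limitations should be stated. The bounds match only up to logarithmic factors. The distributional assumptions are stronger than the moment conditions of Steland (2020). The factor $\lambda_n^{1/2}$ is shown to be necessary for detection without delay, which includes $\tau=n-1$; the boundary for central changes is not determined when $\alpha<1$ or when $\log d$ grows like a power of $n$. The tuning constants are chosen for the proofs, and no numerical study is attempted.

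Section~2 introduces the model and the procedures. Section~3 establishes the detection boundary, and Section~4 treats the estimation of the change-point. All proofs are given in Section~5.

\section{Model, assumptions and procedures}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\Lag$ for the lag operator. For $W(z)=\sum_jW_jz^j$ put
\[
\|W\|_1=\sum_j|W_j|,\qquad \|W\|_2^2=\sum_j|W_j|^2,\qquad \|W\|_\infty=\sup_{|z|=1}|W(z)|.
\]
Finite sequences are identified with polynomials. Thus $\|u\|_\infty$ is always the supremum of the Fourier transform of $u$. Superscripts select coordinates or rows.

Constants $c$ may change from line to line and depend only on the quantities $\alpha,q,K,\kappa$ introduced below. We write $a\lesssim b$ if $a\le(\log n)^cb$ for $n\ge c$. An event holds with high probability (w.h.p.) if its probability tends to one uniformly over the dimension, the change-point and all models under consideration.

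\subsection{Time series model and assumptions}
Fix $q\ge1$, $\alpha>1/2$, $K\ge2^{\alpha+1}$ and $0<\kappa\le1$. Let $d>q$, let $\epsilon_t$, $t\in\mathbb Z$, be $q$-dimensional shocks, and let $B_j,C_j$ be $d\times q$ matrices. All of these may depend on $n$. We observe
\begin{equation}\label{model}
Y_t=\begin{cases}\sum_{j\ge0}B_j\epsilon_{t-j},&1\le t\le\tau,\\ \sum_{j\ge0}C_j\epsilon_{t-j},&\tau<t\le n,\end{cases}\qquad n/2\le\tau\le n.
\end{equation}
The covariance matrix changes from $\Sigma_0=\sum_jB_jB_j^\top$ to $\Sigma_1=\sum_jC_jC_j^\top$.

\medskip
\textbf{Assumption (D):} $|B_j^{(\nu)}|,|C_j^{(\nu)}|\le K(1+j)^{-\alpha}$ for all rows $\nu$ and all $j\ge0$.

\textbf{Assumption (I):} For some unknown set $\cI$ of $q$ coordinates, the smallest singular value of $B_0^{\cI}$ is at least $\kappa$.

\textbf{Assumption (E):} The variables $\epsilon_t^{(i)}$ are independent with mean zero and variance one. They have densities bounded by $K$ and satisfy $\EE\exp(u\epsilon_t^{(i)})\le\exp(K^2u^2/2)$ for $u\in\R$.

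\textbf{Assumption (G):} The variables $\epsilon_t^{(i)}$ are independent and standard normal.

\medskip
Steland (2020) considers (\ref{model}) with $q=1$ and $\alpha>3/4$. In that case (I) only asks that some coordinate reacts to the shock without delay. Nothing is assumed about the zeros of the filters.

\subsection{Change-point problem}
We test $H_0:\tau=n$ against $H_1:n/2\le\tau<n$. Let $\mathcal V=\{v\in\R^d:\|v\|_{\ell_1}\le1,\ v^\top B_0=0\}$. The size of the change is measured by either of
\[
\Delta=\sup_{v,w\in\mathcal V}|v^\top(\Sigma_1-\Sigma_0)w|,\qquad \delta=\sup_{v\in\mathcal V}\|v^\top(C-B)\|_2 .
\]
By (D) and the Cauchy--Schwarz inequality, $\Delta\le c\delta$. We prove the upper bounds for $\delta$ and the lower bounds for both measures.

\begin{example} (Sparse changes)
If only the filter of one coordinate $\nu\notin\cI$ changes, then $\delta\ge c^{-1}\|C^{(\nu)}-B^{(\nu)}\|_2$. This follows by using the vector $v_\nu$ in (\ref{vnu}) below.
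\end{example}

\begin{example} (A condition on the covariance matrices alone)
Suppose that some principal submatrix of $\Sigma_1-\Sigma_0$ of order $q+1$ has all its eigenvalues $\ge r$, or all $\le-r$. Some unit vector supported on these coordinates is orthogonal to the columns of $B_0$. Hence $\Delta\ge r/(q+1)$.
\end{example}

The orthogonality in $\mathcal V$ cannot simply be dropped. A switch from $B_0\epsilon_t$ to $2B_0\epsilon_t$ is a variance change in an independent $q$-dimensional sequence, and it cannot be detected consistently from one observation.

\subsection{Procedures}
Put
\[
\ell=\lceil(\log n)^3\rceil,\qquad N=\lfloor n/(8\ell^2)\rfloor,\qquad m=\lfloor N/\ell\rfloor,\qquad p=2qm.
\]
The learning period $\cT$ consists of the $N$ consecutive times ending at $\lfloor n/3\rfloor$. Let $J$ run through the ordered $(q+1)$-tuples of distinct coordinates. A \emph{check} is a polynomial $W$ of degree at most $p$, with row vectors $W_j\in\R^{q+1}$ as coefficients, such that the first entry of $W_0$ equals one. For each $J$ we fit a check which makes $W(\Lag)Y_t^J$ small.

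\emph{Short memory, $\alpha>1$.} Among the checks with $\|W\|_1\le\ell$, let $\wh W^J$ be the minimizer of
\[
F_J(W)=\Bigl(\frac{\lambda_n}N\sum_{t\in\cT}[W(\Lag)Y_t^J]^2\Bigr)^{1/2}
\]
with the smallest $\|\cdot\|_2$-norm. The residuals are $r_t^J=\wh W^J(\Lag)Y_t^J$.

\emph{Long memory, $1/2<\alpha\le1$.} Two modifications are needed. First, learning and monitoring are moved to essentially disjoint sets of frequencies. Let $A(z)=\ell^{-1}\sum_{j=0}^{\ell-1}z^j$. Let $A^\circ$ be the Fej\'er--Riesz factor with $|A^\circ|^2=1-|A|^2$ on the unit circle, $A^\circ(0)>0$, and no zeros in the open disc. Define the real polynomials
\[
P=(A^\circ/A^\circ(0))^\ell,\qquad Q=A^\ell/\|A^\ell\|_2 .
\]
Second, among many coordinates some will carry strong spurious periodicities, produced by remote shocks. We therefore replace least squares by the norm
\begin{equation}\label{star}
\|x\|_*=\max\Bigl\{\sum_tu_tx_t:\ \|u\|_2^2\le\lambda_n/N,\ \|u\|_\infty\le1\Bigr\}.
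\end{equation}
Here $x$ and $u$ are real sequences on the same interval of times. This norm combines the Euclidean norm with the atomic norm of Bhaskar et al.\ (2013). Among the checks with $\|W\|_\infty\le\ell$, let $\wh W^J$ minimize
\[
F_J(W)=\bigl\|\bigl(W(\Lag)Q(\Lag^{2N})Y_t^J\bigr)_{t\in\cT}\bigr\|_*+n^{-\alpha}\|W\|_2^2 .
\]
The residuals are $r_t^J=\wh W^J(\Lag)P(\Lag^{2N})Y_t^J$.

In both cases the fits are convex programs, and for large $n$ they use only $Y_1,\dots,Y_{\lfloor n/3\rfloor}$. Put $\wh F_J=F_J(\wh W^J)$. For a constant $\gamma>0$ define
\[
T_t=\max_J\frac{|r_t^J|}{\rho_n+\wh F_J},\qquad \wh\tau=\min\{t\in(n/2,n]:T_t>(\log n)^\gamma\}-1,
\]
with $\wh\tau=n$ if there is no signal. We reject $H_0$ if $\wh\tau<n$. The detector $T_t$ uses no data beyond time $t$. It depends on $q$ and $\alpha$, but not on $\cI$ or on a choice of projections.

\section{Asymptotics}

\subsection{Detection without delay}

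\begin{theorem}\label{short}
Let $\alpha>1$ and assume (D), (I) and (E). There is a constant $\gamma_0$ such that for every $\gamma\ge\gamma_0$ the following holds, with a sequence $\eta_n\to0$ depending only on $\alpha,q,K,\kappa$. For all large $n$, all $d>q$ and all $n/2\le\tau\le n$,
\begin{equation}\label{level}
\PP(\wh\tau<\tau)\le\eta_n,
\end{equation}
and, if $\tau<n$,
\begin{equation}\label{power}
\PP(\wh\tau\ne\tau)\le\eta_n+(\log n)^{2\gamma}\rho_n/\delta .
\end{equation}
\end{theorem}

\begin{theorem}\label{long}
Let $1/2<\alpha\le1$ and assume (D), (I) and (G). Then the conclusions of Theorem~\ref{short} hold for the long memory procedure, for all $d>q$ with $\log(nd)\le n$.
\end{theorem}

The restriction on $d$ in Theorem~\ref{long} costs nothing, since $\rho_n\ge1$ when it fails.

\begin{remark}\label{noise}
Theorem~\ref{short} is stable under small violations of the model. Suppose that each coordinate is observed with an additive error bounded by $\varsigma$, the errors being independent of the shocks and otherwise arbitrary. The theorem remains true if $\rho_n$ is replaced by $\rho_n+\varsigma\lambda_n^{1/2}$, both in $T_t$ and in (\ref{power}). In the proof one adds the errors to the remainder $R_t$.
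\end{remark}

\subsection{The detection boundary}

\begin{theorem}\label{lower}
Let $\alpha>1/2$ and consider the models satisfying (D), (I) and (G). There are a constant $\gamma_1$ and a sequence $\eta_n\to0$ with the following property. Let $d>q$, $n/2\le t_0<n$ and $0<r\le\min\{1,(\log n)^{-\gamma_1}\rho_n\}$. Then every test $\varphi$ based on $Y_1,\dots,Y_{t_0+1}$ satisfies
\[
\sup_{H_0}\EE\varphi+\sup_{\tau=t_0,\ \min(\delta,\Delta)\ge r}\EE(1-\varphi)\ge1-\eta_n .
\]
\end{theorem}

Now consider all models satisfying (D) and (I), together with (E) if $\alpha>1$ and (G) if $\alpha\le1$. Define the minimax risk over tests based on the full sample,
\[
\mathcal R_n(r)=\inf_\varphi\Bigl\{\sup_{H_0}\EE\varphi+\sup_{H_1,\ \Delta\ge r}\EE(1-\varphi)\Bigr\}.
\]
Theorems~\ref{short} and~\ref{long}, the bound $\Delta\le c\delta$, and Theorem~\ref{lower} with $t_0=n-1$ give the main result.

\begin{corollary}\label{boundary}
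There is a constant $\gamma_2$ such that, for arbitrary sequences $d_n>q$ and $0<r_n\le1$,
\[
\mathcal R_n(r_n)\to0\quad\text{if }r_n\ge(\log n)^{\gamma_2}\rho_n,\qquad
\mathcal R_n(r_n)\to1\quad\text{if }r_n\le(\log n)^{-\gamma_2}\rho_n .
\]
The same holds with $\delta$ in place of $\Delta$.
\end{corollary}

We note three consequences, all up to logarithmic factors.

If $\alpha>1$, the boundary increases from $n^{1/2-\alpha}$ to $n^{1-\alpha}$ as $d$ increases to $e^n$, and then stays there. Thus all $\ell_1$-bounded directions can be searched with no constraint on the dimension.

If $\alpha<1$, a change of fixed size is detectable uniformly over its location when $\log d\ll n^{2\alpha-1}$, and is not when $\log d\gg n^{2\alpha-1}$. In this range, the freedom from dimension conditions enjoyed by a single CUSUM does not carry over to unknown directions and locations.

Finally, $n^{-1/2}$ is not a barrier. It is beaten for polynomial $d$ as soon as $\alpha>1$, and for all $d$ as soon as $\alpha>3/2$. Filters with uniform geometric decay satisfy (D) for every $\alpha$. For them, changes of size $n^{-a}$ are detectable for every $a>0$, in any dimension.

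\section{Change-point estimation}

By (\ref{power}), $\wh\tau$ equals $\tau$ with probability tending to one above the boundary. The next result shows what happens below it. It concerns changes in the central part of the sample and allows the use of all observations.

\begin{theorem}\label{central}
Let $\alpha>1/2$, $d_n>q$ and $0<r_n\le n^{1/2-\alpha}$. There are filters $B,C$ satisfying (D) and (I), with $\delta=r_n\le\Delta$, such that the following holds under (G), even if $B$ and $C$ are known.
\begin{itemize}
\item[(i)] There is a constant $c_1>0$ such that, for large $n$, every estimator $\wt\tau$ satisfies
\[
\max_{n/2\le\tau\le3n/4}\PP\bigl(|\wt\tau-\tau|\ge c_1\min\{n,r_n^{-2}\}\bigr)\ge1/3 .
\]
\item[(ii)] If in addition $r_n=o(n^{-1/2})$, then for every test of $\tau=n$ against $n/2\le\tau\le3n/4$ the sum of the maximal error probabilities is at least $1-o(1)$.
\end{itemize}
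\end{theorem}

Suppose that $\log d$ is bounded by a power of $\log n$. Then the minimax localization error has an abrupt transition. It is at least of order $n^{\min(1,2\alpha-1)}$ for changes of size $n^{1/2-\alpha}$, and it is zero for changes which are larger by a logarithmic factor. For such $d$ and $\alpha\ge1$, part (ii) shows that $n^{1/2-\alpha}$ is the detection boundary for central changes as well.

\section{Proofs}

\subsection{Preliminaries}
The supremum of a trigonometric polynomial of degree $M$ is at most twice its maximum on a grid of $cM$ points, by Bernstein's inequality. A union bound therefore gives, under (E) and for any interval $I$ of $M\ge2$ times,
\begin{equation}\label{SZ}
\PP\Bigl(\sup_\omega\Bigl|\sum_{s\in I}\epsilon_se^{\mathrm is\omega}\Bigr|^2>cM(\log M+x)\Bigr)\le e^{-x},\qquad x\ge0 .
\end{equation}
We also use the following consequence of Parseval's identity: if $u$ is a row vector filter and $x$ is finitely supported, then $\|u(\Lag)x\|_2\le\|u\|_2\|x\|_\infty$.

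Put $\bar B(z)=\sum_{j\le m}B_jz^j$. By (D), each row of $B-\bar B$ has $\|\cdot\|_2$-norm at most $cm^{1/2-\alpha}\lesssim n^{1/2-\alpha}$. For $\nu\notin\cI$ let $(\nu,\cI)$ be the tuple consisting of $\nu$ followed by the elements of $\cI$.

\begin{lemma}\label{annih}
Let $J=(\nu,\cI)$. There is a check $W^*$ with $W^*\bar B^J=0$ and $\|W^*\|_\infty\le c$. If $\alpha>1$, there is one with $W^*\bar B^J=0$ and $\|W^*\|_1\le c$.
\end{lemma}

\begin{proof}
Put
\[
W^0=\bigl(\det\bar B^{\cI},\,-\bar B^{(\nu)}\operatorname{adj}\bar B^{\cI}\bigr)/\det B_0^{\cI}.
\]
This is a check of degree at most $qm$, and $W^0\bar B^J=0$. We have $|\det B_0^\cI|\ge\kappa^q$, and the entries of the numerator are $q\times q$ minors of $\bar B^J$, up to sign. For $\alpha>1$ this gives $\|W^0\|_1\le c$.

In general $|W^0|\le cf^{q/2}$ on the unit circle, where $f=|\bar B^J|^2$ has mean $\bar f=\|\bar B^J\|_2^2\le c$. It suffices to find a real polynomial $\psi$ of degree at most $m$ with $\psi(0)=1$ and $|\psi|^2f\le3\bar f$, since then $W^*=\psi^qW^0$ has the required properties. We may allow complex coefficients. Indeed $f(\bar z)=f(z)$, so that taking real parts of the coefficients preserves the bound. By the minimax theorem, it is then enough to show that for each probability measure $\mu$ on the circle
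\[
\sigma_\mu:=\inf_\psi\int|\psi|^2f\,d\mu\le2\bar f .
\]

By the Fej\'er--Riesz theorem, $f=|a|^2$ with $\deg a\le m$ and $\|a\|_2^2=\bar f$. The Gram matrix of $a,za,\dots,z^ma$ in $L_2(\mu)$ has the form $VTV^*$. Here $T$ is the Gram matrix of $1,z,\dots,z^{2m}$, which has trace $2m+1$, and the $m+1$ rows of $V$ have squared norm $\bar f$. Write $V=(VV^*)^{1/2}U$, where $U$ has orthonormal rows. Hadamard's inequality and the inequality of the arithmetic and geometric means give
\[
\det(VTV^*)=\det(VV^*)\det(UTU^*)\le\bar f^{m+1}2^{m+1}.
\]
The left side is the product, over $0\le i\le m$, of the squared distances of $z^ia$ from the span of $z^{i+1}a,\dots,z^ma$. Each factor is at least $\sigma_\mu$, because multiplication by $z^{-i}$ is an isometry.
\end{proof}

\begin{lemma}\label{excite}
Assume (E). Let $2\le h\le n$ and $\ve_t=(\epsilon_t^\top,\dots,\epsilon_{t-h+1}^\top)^\top$. If $I$ is an interval of $M\ge h\ell/(2q+2)$ times, then w.h.p.\ the smallest eigenvalue of $\sum_{t\in I}\ve_t\ve_t^\top$ is at least $M/10$.
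\end{lemma}

\begin{proof}
Cut $I$ into blocks of length $h$ and keep every second one. This yields $k=\lfloor M/(2h)\rfloor$ independent matrices $X_i=h^{-1}\sum_{t\in\text{block }i}\ve_t\ve_t^\top$, each with mean equal to the identity. The operator norm of $X_i$ is at most $h^{-1}$ times the supremum in (\ref{SZ}), taken over $2h-1$ shocks. Hence, if we replace $X_i$ by zero whenever its norm exceeds $b=c\log n$, its mean is still at least half the identity.

We use the matrix Chernoff bound of Tropp (2012, Theorem~1.1). It states that, for independent positive semidefinite matrices of order $D$ and norm at most $b$, whose means have a sum with smallest eigenvalue $\mu$, the smallest eigenvalue of the sum is below $\mu/2$ with probability at most $De^{-\mu/(8b)}$. Here $\mu\ge k/2\ge(\log n)^3/c$ and $D\le qn$. So w.h.p.\ the eigenvalue in question is at least $hk/4\ge M/10$.
\end{proof}

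The next lemma is related to the polynomials with a zero of high order constructed by Borwein et al.\ (1999).

\begin{lemma}\label{comb}
The polynomials $P,Q$ have degree less than $\ell^2$, and $P(0)=1$, $\|P\|_\infty\le c$, $\|Q\|_2=1$, $\|Q\|_\infty\le\ell$. Let $S=\{z:|z|=1,\ |A(z)|^2\ge1/2\}$. Then $|P|\le c2^{-\ell/2}$ on $S$, and $|Q|\le\ell2^{-\ell/2}$ on the rest of the circle.
\end{lemma}

\begin{proof}
For $|\omega|\le\pi$ we have $|A(e^{\mathrm i\omega})|\le\pi/(\ell|\omega|)$. If $\ell|\omega|\le2\pi$, we also have
\[
1-|A(e^{\mathrm i\omega})|^2=\ell^{-2}\sum_{j,k<\ell}\{1-\cos((j-k)\omega)\}\ge(\ell\omega)^2/c .
\]
Together these give $|A(e^{\mathrm i\omega})|^2\le(1+(\ell\omega)^2/c)^{-1}$. By Jensen's formula,
\[
-\log A^\circ(0)=-\frac1{4\pi}\int_{-\pi}^\pi\log(1-|A|^2)\,d\omega\le\frac1{4\pi}\int_\R\log\Bigl(1+\frac c{(\ell\omega)^2}\Bigr)d\omega\le\frac c\ell .
\]
Thus $|P|\le c(1-|A|^2)^{\ell/2}$. The polynomial $A^\ell$ has at most $\ell^2$ coefficients, and they sum to one. Hence $\|A^\ell\|_2\ge1/\ell$ and $|Q|\le\ell|A|^\ell$. All assertions follow.
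\end{proof}

\subsection{Proofs of Subsection 3.1}
Let $Y_t^0=B(\Lag)\epsilon_t$ be the series without a change, and let $r_t^{0,J}$ be the residuals computed from it. The fitted checks are the same for $Y$ and $Y^0$. From now on $h=p+m+1$, so that Lemma~\ref{excite} applies to $I=\cT$. For a check $W$ and $G=W\bar B^J$ we have $W(\Lag)\bar B^J(\Lag)\epsilon_t=\langle G,\ve_t\rangle$, where $G$ is identified with the vector of its coefficients.

\begin{proposition}\label{key}
Under the assumptions of Theorem~\ref{short} or Theorem~\ref{long}, the following bounds hold simultaneously w.h.p.:
\begin{itemize}
\item[(a)] $|r_t^{0,J}|\lesssim\rho_n+\wh F_J$ for all $J$ and all $n/2<t\le n$;
\item[(b)] $|\wh W_0^JB_0^J|\lesssim\rho_n+\wh F_J$ for all $J$;
\item[(c)] $\wh F_J\lesssim\rho_n$ for all $J=(\nu,\cI)$, $\nu\notin\cI$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof for $\alpha>1$]
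Put $R_t=(B-\bar B)(\Lag)\epsilon_t$. We first show that w.h.p.
\begin{equation}\label{rem}
\max_\nu\Bigl(\sum_{t=1}^n|R_t^{(\nu)}|^2\Bigr)^{1/2}\lesssim n^{1-\alpha},\qquad \max_\nu\max_{1\le t\le n}|R_t^{(\nu)}|\lesssim\rho_n .
\end{equation}
Split the lags into the ranges $M<j\le2M$, where $M=2^im$ and $i\ge0$. Each range involves at most $n+M$ shocks. By (\ref{SZ}), its contribution to the first expression is at most
\[
cM^{1/2-\alpha}\{(n+M)\log(n+M)\}^{1/2}
\]
for all $\nu$, except on an event of probability $(n+M)^{-1}$. These probabilities sum to $o(1)$. Since $\alpha>1$, the bounds sum to $\lesssim n^{1-\alpha}$. If $\lambda_n=n$, the second claim in (\ref{rem}) follows from the first. Otherwise it follows from a union bound over $nd$ sub-Gaussian variables with variance proxy $cm^{1-2\alpha}$.

By (\ref{rem}), for all $J$ and all checks with $\|W\|_1\le\ell$,
\begin{equation}\label{remtrain}
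\Bigl(\frac{\lambda_n}N\sum_{t\in\cT}[W(\Lag)R_t^J]^2\Bigr)^{1/2}\lesssim\rho_n .
\end{equation}
Taking $W=W^*$ from Lemma~\ref{annih} proves (c).

Let $G^J=\wh W^J\bar B^J$. Lemma~\ref{excite}, the triangle inequality and (\ref{remtrain}) give
\[
\lambda_n^{1/2}\|G^J\|_2\le\Bigl(\frac{10\lambda_n}N\sum_{t\in\cT}\langle G^J,\ve_t\rangle^2\Bigr)^{1/2}\lesssim\wh F_J+\rho_n .
\]
The constant coefficient of $G^J$ is $\wh W_0^JB_0^J$, so (b) follows.

For $t>n/2$ write $r_t^{0,J}=\langle G^J,\ve_t\rangle+\wh W^J(\Lag)R_t^J$. The second term is $\lesssim\rho_n$, by (\ref{rem}) and $\|\wh W^J\|_1\le\ell$. The vector $\ve_t$ contains only shocks after time $n/3$, so it is independent of $G^J$. If $\lambda_n<n$, a union bound over at most $nd^{q+1}$ pairs $(t,J)$ shows that w.h.p.\ $|\langle G^J,\ve_t\rangle|\le c\lambda_n^{1/2}\|G^J\|_2$ for all of them. If $\lambda_n=n$, the same bound follows from $\max_t|\ve_t|^2\le cqh\log n\le n$, which holds w.h.p. This proves (a).
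\end{proof}

\begin{proof}[Proof for $1/2<\alpha\le1$]
Here $\lambda_n=\log(nd)\le n$ and the shocks are Gaussian.

\emph{Step 1: Decoupling.} Write $\epsilon=\epsilon'+\epsilon''$, where $\epsilon'$ is the part of the spectral representation over the frequencies with $e^{2\mathrm iN\omega}\in S$, and $\epsilon''$ is the rest. This set of frequencies is symmetric, so $\epsilon'$ and $\epsilon''$ are real Gaussian processes. They are independent. Put
\[
\wt\epsilon=Q(\Lag^{2N})\epsilon',\qquad\check\epsilon=P(\Lag^{2N})\epsilon'',\qquad\wt Y=B(\Lag)\wt\epsilon,\qquad\check Y=B(\Lag)\check\epsilon .
\]
By Lemma~\ref{comb}, the spectral densities of $\wt\epsilon$ and $\check\epsilon$ are at most $\ell^2$ and $c$ times that of $\epsilon$, respectively. By the same lemma, every coordinate of
\[
Q(\Lag^{2N})\epsilon_t-\wt\epsilon_t,\qquad Q(\Lag^{2N})Y_t^0-\wt Y_t,\qquad P(\Lag^{2N})Y_t^0-\check Y_t
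\]
is a centered Gaussian variable with standard deviation at most $c\ell2^{-\ell/2}$. So w.h.p., for $1\le t\le n$, all these coordinates are bounded by $\varepsilon=2^{-\ell/4}$, and those of $\check Y_t$ are bounded by $c\sqrt n$.

Let $\wt F_J$ be the criterion with $\wt Y$ in place of $Q(\Lag^{2N})Y^0$, and let $\wt W^J$ be its minimizer. On the constraint set, $|F_J-\wt F_J|\le n\varepsilon$. The quadratic penalty makes $F_J$ strongly convex, whence
\[
n^{-\alpha}\|\wh W^J-\wt W^J\|_2^2\le F_J(\wt W^J)-F_J(\wh W^J)\le2n\varepsilon .
\]
Since $\varepsilon$ decreases faster than every power of $n$, it suffices to prove (a)--(c) with $\wt W^J$, $\wt F_J(\wt W^J)$ and $\wt W^J(\Lag)\check Y_t^J$ in place of $\wh W^J$, $\wh F_J$ and $r_t^{0,J}$. The checks $\wt W^J$ are functions of $\epsilon'$, and hence independent of $\check\epsilon$.

Let $E$ be the $N\times qh$ matrix whose rows are the vectors $\wt\ve_s^\top$, $s\in\cT$, formed from $\wt\epsilon$. Any $2N$ consecutive values of $Q(\Lag^{2N})\epsilon$ are independent and standard normal, and $N+h\le2N$. By Lemma~\ref{excite} and the above approximation, the smallest singular value of $E$ is w.h.p.\ at least $\sqrt N/4$. So $E^\dagger=E(E^\top E)^{-1}$ has operator norm at most $4/\sqrt N$.

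\emph{Step 2: The learning period.} Put $\wt R=(B-\bar B)(\Lag)\wt\epsilon$. Each coordinate of this stationary process has variance at most $s^2=c\ell^2m^{1-2\alpha}$. Let $\cT^+$ be $\cT$ extended by $p$ times to the left. The norm $\|\wt R^{(\nu)}\|_*$ on $\cT^+$ is the supremum of a centered Gaussian process indexed by $u$. The first constraint in (\ref{star}) bounds the mean of this supremum by $(2\lambda_n)^{1/2}s$. The second bounds the variances, since by the spectral representation
\[
\operatorname{Var}\Bigl(\sum_tu_t\wt R_t^{(\nu)}\Bigr)\le\|u\|_\infty^2s^2\le s^2 .
\]
Gaussian concentration and a union bound give $\max_\nu\|\wt R^{(\nu)}\|_*\le c\lambda_n^{1/2}s\lesssim\rho_n$ w.h.p.

Now let $\|W\|_\infty\le\ell$. Applying the adjoint of an entry of $W(\Lag)$ to a sequence $u$ on $\cT$ yields a sequence on $\cT^+$, and increases $\|u\|_2$ and $\|u\|_\infty$ at most by the factor $\ell$. Therefore, for all such $W$ and all $J$,
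\begin{equation}\label{remstar}
\|(W(\Lag)\wt R_t^J)_{t\in\cT}\|_*\le(q+1)\ell\max_\nu\|\wt R^{(\nu)}\|_*\lesssim\rho_n .
\end{equation}
Taking $W=W^*$ proves (c).

For $G^J=\wt W^J\bar B^J$, regarded as a column vector, (\ref{remstar}) gives
\begin{equation}\label{EG}
\|EG^J\|_*\lesssim\wt F_J(\wt W^J)+\rho_n .
\end{equation}
Every $u\in\R^\cT$ with $\|u\|_2\le N^{-1/2}$ satisfies both constraints in (\ref{star}). Hence $\|G^J\|_2\le4N^{-1/2}\|EG^J\|_2\le4\|EG^J\|_*$, and (b) follows.

\emph{Step 3: The monitoring period.} Condition on $\epsilon'$. Let $\check R=(B-\bar B)(\Lag)\check\epsilon$ and form $\check\ve_t$ from $\check\epsilon$. Then
\[
\wt W^J(\Lag)\check Y_t^J=\langle G^J,\check\ve_t\rangle+\wt W^J(\Lag)\check R_t^J .
\]
The second term is a centered Gaussian variable with variance at most $c\ell^2m^{1-2\alpha}$. So w.h.p.\ it is $\lesssim\rho_n$ for all $t$ and $J$.

The first term equals $\langle EG^J,u_t\rangle$, where $u_t=E^\dagger\check\ve_t$. The vector $u_t\in\R^\cT$ does not depend on $J$. It is centered Gaussian, and its covariance matrix has norm at most $c/N$. In particular, its Fourier transform has variance at most $c$ at each frequency. The argument for (\ref{SZ}) yields $\max_t\|u_t\|_\infty\le c(\log n)^{1/2}$ w.h.p.

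The support function of the intersection of two convex bodies with a common interior point is the infimal convolution of their support functions. We can therefore write $EG^J=x^J+y^J$, where $x^J$ and $y^J$ depend on $\epsilon'$ only and
\[
(\lambda_n/N)^{1/2}\|x^J\|_2+\max_{\|u\|_\infty\le1}\langle y^J,u\rangle=\|EG^J\|_* .
\]
A Gaussian union bound gives $|\langle x^J,u_t\rangle|\le c(\lambda_n/N)^{1/2}\|x^J\|_2$ w.h.p.\ for all $t$ and $J$. Moreover, $|\langle y^J,u_t\rangle|\le\|u_t\|_\infty\|EG^J\|_*$. Hence $|\langle G^J,\check\ve_t\rangle|\lesssim\|EG^J\|_*$, and (\ref{EG}) proves (a).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{short} and~\ref{long}]
Let $(\log n)^{c_0}$ bound the factors implicit in Proposition~\ref{key}, and put $\gamma_0=c_0+2$. For $t\le\tau$ we have $r_t^J=r_t^{0,J}$. So (a) gives (\ref{level}).

For $\nu\notin\cI$ put $g_\nu=B_0^{(\nu)}(B_0^\cI)^{-1}$ and define $v_\nu\in\R^d$ by
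\begin{equation}\label{vnu}
v_\nu^\top y=y^{(\nu)}-g_\nu y^\cI,\qquad y\in\R^d .
\end{equation}
Then $v_\nu^\top B_0=0$. Every $v\in\mathcal V$ equals $\sum_{\nu\notin\cI}v^{(\nu)}v_\nu$, because the difference is supported on $\cI$ and orthogonal to the columns of $B_0$. Hence there is a $\nu$ with $\|v_\nu^\top(C-B)\|_2\ge\delta$. Fix it, let $J=(\nu,\cI)$, and write $\wh W_0^J=(1,w)$. Since $\wh W_0^JB_0^J=(w+g_\nu)B_0^\cI$, Assumption (I) and (b) give
\[
|w+g_\nu|\le\kappa^{-1}(\log n)^{c_0}(\rho_n+\wh F_J).
\]

Put $\zeta=(C-B)(\Lag)\epsilon_{\tau+1}$. Up to time $\tau+1$, the series $Y$ and $Y^0$ differ only in that $Y_{\tau+1}=Y_{\tau+1}^0+\zeta$. As $P(0)=1$, both procedures satisfy
\[
r_{\tau+1}^J=r_{\tau+1}^{0,J}+v_\nu^\top\zeta+(w+g_\nu)\zeta^\cI .
\]
W.h.p.\ $|\zeta^\cI|\le\log n$. By (a) and (c), there is then a signal at time $\tau+1$ unless $|v_\nu^\top\zeta|\le c(\log n)^{\gamma+c_0}\rho_n$.

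If independent variables have densities bounded by $K$, then a linear combination with a unit coefficient vector has a density bounded by $\sqrt2K$, see Rudelson and Vershynin (2015, Theorem~1.2). Apply this to finitely many terms of $v_\nu^\top\zeta$ which carry at least half of its variance, and condition on the others. This gives $\PP(|v_\nu^\top\zeta|\le x)\le4Kx/\delta$, and (\ref{power}) follows.
\end{proof}

\subsection{Proofs of the lower bounds}
Both constructions let remote lags imitate independent noise. Steland (2020) uses this device to embed multivariate models in the model with one shock. Write $x_t=\epsilon_t^{(1)}$.

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $M=n\ell$ and $d'=d-q$. Let $\mathcal J$ be the union of the blocks $\mathcal J_i=\{2iM+1,\dots,2iM+M\}$, $1\le i\le\ell$. Under $H_0$ take $Y_t^{(\nu)}=\epsilon_t^{(\nu)}$ for $\nu\le q$, and
\[
Y_t^{(\nu)}=x_{t-1}+\sum_{j\in\mathcal J}\theta_j^{(\nu)}x_{t-j},\qquad \nu>q .
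\]
Put $b=(4\ell M)^{-\alpha}$ and $\sigma=b/\ell$. Draw the coefficients $\theta_j^{(\nu)}$ independently from the law $N(0,\sigma^2)$ conditioned on $[-b,b]$, and let $\pi$ denote the law of $\theta^{(\nu)}$. Under the alternative, choose in addition $\nu^*>q$ uniformly at random, and change the coefficient of $x_{t-1}$ in this coordinate to $1+r$ after time $t_0$. All these models satisfy (D) and (I), and the alternatives have $\delta=r$ and $\Delta\ge2r$. We show that the two mixture laws of $Y_1,\dots,Y_{t_0+1}$ are at total variation distance $o(1)$.

\emph{Step 1: Imitating the change.} The $n\times M$ matrices $H_i=(x_{t-j})_{1\le t\le n,\,j\in\mathcal J_i}$ are independent. Put $H=(H_1,\dots,H_\ell)$, and let $y_0\in\R^n$ be the unit vector at position $t_0+1$. We claim that w.h.p.\ there is a vector $\phi$ with
\begin{equation}\label{phi}
H\phi=y_0,\qquad\max_j|\phi_j|\le\ell/M .
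\end{equation}
For $i<\ell$ define recursively $\phi^i=H_i^\top y_{i-1}/M$ and $y_i=y_{i-1}-H_i\phi^i$. By Wick's formula, the $(s,t)$ entry of $\EE(I-H_iH_i^\top/M)^2$ lies between $0$ and $(1+n\mathbf 1_{s=t})/M$. So this matrix has norm at most $2n/M=2/\ell$. Since $y_{i-1}$ is independent of $H_i$, we obtain $\EE|y_i|^2\le(2/\ell)^i$. Thus w.h.p.\ $|y_i|\le1$ for all $i<\ell$, and $|y_{\ell-1}|\le n^{-2}$.

Given $y_{i-1}$, the entries of $\phi^i$ are $N(0,|y_{i-1}|^2/M^2)$. So w.h.p.\ all of them are bounded by $\ell/M$. Finally put $\phi^\ell=H_\ell^\top(H_\ell H_\ell^\top)^{-1}y_{\ell-1}$. Lemma~\ref{excite} with $h=n$ gives $|\phi^\ell|\le(10/M)^{1/2}n^{-2}\le1/M$ w.h.p. Stacking $\phi^1,\dots,\phi^\ell$ proves (\ref{phi}).

Condition on all shocks, and assume (\ref{phi}) and $|x_{t_0}|\le\ell$. Up to time $t_0+1$, the data under the alternative coincide with the data under $H_0$ in which $\theta^{(\nu^*)}$ is shifted by $\xi=rx_{t_0}\phi$. Put $\Gamma=|\xi|/\sigma$. We have
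\[
\max_j|\xi_j|/b\lesssim rn^{\alpha-1},\qquad\Gamma\lesssim rn^{\alpha-1/2}.
\]
Recall that $\lambda_n\le n$ and $\lambda_n\le c\log n\log(2d')$. For large enough $\gamma_1$, the assumption on $r$ therefore gives
\begin{equation}\label{xi}
\max_j|\xi_j|\le b/2,\qquad\Gamma^2\le\log(2d')/\log n .
\end{equation}

\emph{Step 2: Hiding the shift.} It remains to compare $\pi^{\otimes d'}$ with the mixture in which one randomly chosen factor is replaced by its shift $\pi_\xi$. Let $f$ be the ratio of the Lebesgue densities of $\pi_\xi$ and $\pi$ on the cube $[-b,b]^{\mathcal J}$. If $\theta\sim\pi$, then w.h.p.\ $\max_j|\theta_j|\le b/2$. In this case $\theta+\xi$ lies in the cube, and
\[
\log f(\theta+\xi)=\langle\theta,\xi\rangle/\sigma^2+\Gamma^2/2 .
\]
The first term has mean zero and variance at most $\Gamma^2$. By Chebyshev's inequality and (\ref{xi}), w.h.p.\ $f(\theta+\xi)\le(2d')^{a_n}$, where $a_n=c(\log n)^{-1/4}$.

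Let $f_1=f\mathbf 1\{f\le(2d')^{a_n}\}$. We have shown that $\mu=\int f_1\,d\pi$ equals $1-o(1)$. The mixture dominates the measure with density $d'^{-1}\sum_\nu f_1(\theta^{(\nu)})$ with respect to $\pi^{\otimes d'}$. Hence the total variation distance is at most
\[
1-\mu+\Bigl(\frac{(2d')^{a_n}-\mu^2}{d'}\Bigr)^{1/2}\le1-\mu+(2a_n+1-\mu^2)^{1/2}=o(1).
\]
Here we used $y^a\le1+ay$ for $y\ge1$ and $0\le a\le1$. The bound is uniform in $d$, $t_0$, $r$ and the conditioning shocks. Integrating over the shocks completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{central}]
Write $r=r_n$, and let $M\in(n,2n]$ be a power of two. By Golay (1961), there are $g,g'\in\{-1,1\}^M$ whose aperiodic autocorrelations sum to zero at every nonzero lag. Put
\[
\zeta_t=(5M)^{-\alpha}\sum_{j=0}^{M-1}(g_jx_{t-2M-j}+g_j'x_{t-4M-j}).
\]
The two groups of lags are more than $n$ apart. Hence $\zeta_1,\dots,\zeta_n$ are independent $N(0,s^2)$ variables with $s^2=2M(5M)^{-2\alpha}$, so that $r/s\le c$. They are independent of $\epsilon_t$, $t\ge0$.

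Let $a_t=1+r\mathbf 1_{t>\tau}$, and define
\[
Y_t^{(\nu)}=a_t\epsilon_t^{(\nu)}\quad(\nu\le q),\qquad Y_t^{(q+1)}=a_tx_{t-1}+\zeta_t,
\]
all other coordinates being zero. Then (D) and (I) hold, $\delta=r$ and $\Delta\ge2r$. If we also reveal $\epsilon_0$, the data are equivalent to $U_t=a_t\epsilon_t$, $0\le t\le n$, together with
\[
Z_t=Y_t^{(q+1)}-U_{t-1}^{(1)}=\zeta_t+rU_\tau^{(1)}\mathbf 1_{t=\tau+1},\qquad 1\le t\le n .
\]
Denote their law by $\PP_\tau$.

(i) Let $k=\lfloor c_2\min\{n,r^{-2}\}\rfloor$ with a small constant $c_2\le1/13$, so that $k\to\infty$. Consider the $3k$ values of $\tau$ following $\lceil n/2\rceil$, and call the last one $\tau_1$. Under the reference law $\mathbb Q$, let $U$ change its scale after $\tau_1$, and let $Z=\zeta$. Let $\PP_\tau'$ combine the law of $U$ under $\mathbb Q$ with the conditional law of $Z$ given $U$ under $\PP_\tau$.

The laws of $U$ under $\PP_\tau$ and $\PP_\tau'$ differ in the variances of at most $3kq$ independent Gaussian variables. By Pinsker's inequality, the total variation distance of $\PP_\tau$ and $\PP'_\tau$ is at most $cr\sqrt k\le c\sqrt{c_2}$. Further,
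\[
f_\tau=\frac{d\PP_\tau'}{d\mathbb Q}=\exp\Bigl(\frac{rU_\tau^{(1)}Z_{\tau+1}}{s^2}-\frac{(rU_\tau^{(1)})^2}{2s^2}\Bigr).
\]
Under $\mathbb Q$ these variables are i.i.d.\ with mean one, and $\EE f_\tau\log f_\tau=r^2/(2s^2)\le c$. They are thus uniformly integrable, and the average of any $k$ of them tends to one in $L_1$.

It follows that, for small $c_2$ and large $n$, the uniform mixtures of $\PP_\tau$ over the first $k$ and over the last $k$ values are within total variation distance $1/4$ of each other. The two sets of values are more than $k$ apart. Hence every estimator errs by more than $k/2$ with probability at least $3/8$ under one of the mixtures. This proves (i).

(ii) Take $k=\lfloor n/13\rfloor$ and $\mathbb Q=\PP_n$ in the same argument. Now $\PP_\tau$ and $\PP_\tau'$ are within distance $cr\sqrt n=o(1)$. So the mixture of $\PP_\tau$ over $k$ central values is within distance $o(1)$ of $\PP_n$.
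\end{proof}

\end{document}
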